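# Kappa Weighting Any Estimator: The Effective Number of Compliers in Instrumental Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental variable reveals the distribution of outcomes and covariates among compliers, but not who the compliers are. Kappa weighting and its de-biased machine learning (DML) version overcome this obstacle for parameters defined by moment conditions. We overcome it for arbitrary parameters. One formula converts any estimator designed for a randomized trial on compliers into a doubly robust estimator that uses only instrumental variable data. It needs no smoothness of the estimator, the parameter, or the distribution, and no bound on dimension. When compliers occur throughout the population and one nuisance is correct, the converted estimator has the same mean as the original and no larger variance, in finite samples. In general, we determine up to constants how many compliers $n$ observations are worth, at each law and each level of machine learning error. Under a product rate condition, this number lies between order $\omega\sqrt n$ and order $\omega^2n$, where $\omega$ is the complier share.

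## 1 Introduction

A binary instrument $Z$ identifies the effect of a treatment $D$ on an outcome $Y$ for compliers, the individuals whose treatment follows the instrument [2, 13]. The ideal data for studying them would come from a randomized trial that enrolls only compliers. Such a trial cannot be run, because compliance is latent. Abadie [1] showed that its *moments* can be recovered by weighting the data with a sometimes negative weight $\kappa$. Singh and Sun [23] recognized $\kappa$ as a Riesz representer, and so made these moments doubly robust and compatible with machine learning.

Many questions are not about finitely many moments. Consider the households that join a 401(k) plan because they are eligible. An analyst may want the density of their assets, a high-dimensional prediction of their savings, or the entropy of their characteristics. Good estimators for these tasks exist for i.i.d. data. They use thresholding, model selection, and polynomial approximation, and it is unclear how to give them negative weights. We ask whether everything learnable from the ideal trial is learnable from the instrument, and at what cost in sample size.

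The answer is governed by one number. Let $T$ be the variables of interest, $\omega$ the complier share, and $\beta$ the product of the two nuisance errors. With $n_\beta=\min(n,\beta^{-2})$, the *effective number of compliers* is

$$
M=\omega\,\inf_{S}\left\{n_\beta\,\mathbb E[\kappa\mid T\in S]+\sqrt{\frac{n_\beta}{\mathbb P(T\in S)}}\right\}. \tag{1}
$$

We make four contributions. First, we define the de-biased $\kappa$-weighted version of an arbitrary estimator. When compliers occur throughout the population, it inherits the original's mean square error at a sharp exchange rate between sample sizes (Theorem 1). Second, with no such condition, it matches a trial on a constant multiple of $M$ compliers (Theorem 2). In particular, under a product rate condition, $O(m^2/\omega^2)$ observations always substitute for $m$ compliers. Third, no method can improve on $M$ by more than a constant, at any law with two-sided noncompliance and atomless $T$ (Theorem 3). Fourth, the analyst need not know $\omega$, $\beta$, or $M$: automatic tuning costs a factor $\log\log n$ (Theorem 4).

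These results concern statistical information. The estimator can take exponential time to compute. The losses covered at every law include squared $L_2$, $L_1$, Hellinger, and Hamming loss. For other $L_p$ losses we need the setting of Theorem 1.

We review the literature in Section 2 and set up the model and the learning problem in Sections 3 and 4. Section 5 gives the algorithms, Section 6 the guarantees, and Section 7 examples. Proofs are in the Appendix.

## 2 Related Work

Doubly robust and DML estimators are available for the local average treatment effect (LATE) [8, 24], for complier outcome distributions [4], and for all moment-defined complier parameters [23]. Our formula reduces to the estimating equation of [23] when the estimator being converted is linear.

Other work extends de-biasing beyond finite-dimensional moments. It covers risk minimizers [10], pathwise differentiable Hilbert-valued parameters [17], and generative models trained by minimizing a loss [18]. Each approach uses the structure of its target. We treat the estimator as a black box, and the parameter need not be differentiable.

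Closest in aim is the work of Thams, Saengkyongam, Pfister, and Peters [25]. They transfer an arbitrary test to a shifted distribution by resampling $o(\sqrt n)$ points or by rejection sampling. Both devices need nonnegative weights, so neither applies to $\kappa$.

We borrow several tools. Our formula is Owen's multilinear extension [20], evaluated outside the unit cube. Signed inverses of a corruption process are used to correct losses in [26] and to build reductions between experiments in [16]. The tensorization in Lemma 1 is standard, and the resulting variance comparison is related to the "less noisy" order on channels [19]. Our treatment of nuisance error in the lower bound follows the structure-agnostic formulation of [3, 14]. To our knowledge, the risk bounds for arbitrary $\kappa$-weighted estimators and the characterization (1) are new.

## 3 Problem Setting and Definitions

The data are $n$ i.i.d. copies of $W=(Y,D,Z,X)$. Here $D$ and $Z$ are binary, while $Y$ and $X$ take values in standard Borel spaces. Potential treatments are $D^{(z)}$. Potential outcomes are $Y^{(d)}$, a notation that imposes exclusion.

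**Assumption 1** (Identification).

1. $(Y^{(0)},Y^{(1)},D^{(0)},D^{(1)})$ is independent of $Z$ given $X$.
2. $\pi(X)=\mathbb P(Z=1\mid X)\in[\zeta,1-\zeta]$ for some $\zeta>0$.
3. $D^{(1)}\ge D^{(0)}$, and $\omega=\mathbb P(D^{(1)}>D^{(0)})>0$.

The analyst chooses a *record* $T=t(D,Y,X)\in\mathcal T$, which may be all of $(D,Y,X)$. Its law is $P_T$. For a measure $\lambda$, write $\lambda(g)=\int g\,d\lambda$. Functions $g$ on $\mathcal T$ are bounded and measurable.

**Definition 1** (Complier law). Let $D^*$ be an independent fair coin. The complier law $R$ is the law of $t(D^*,Y^{(D^*)},X)$ given $D^{(1)}>D^{(0)}$. A complier parameter is any function $\theta(R)$. Put $\nu=\omega R$.

Define

$$
\alpha_0(Z,X)=\frac{Z}{\pi(X)}-\frac{1-Z}{1-\pi(X)},\qquad \kappa=\alpha_0(Z,X)\left(D-\tfrac12\right).
$$

This $\kappa$ is the average of Abadie's weights $\kappa^{(0)}$ and $\kappa^{(1)}$, and $\nu(g)=\mathbb E[\kappa\,g(T)]$. Hence $e(T)=\mathbb E[\kappa\mid T]$ is the density of $\nu$ with respect to $P_T$. When $\pi\equiv1/2$, $e(T)$ is the conditional probability of being a complier. We say that *complier overlap* holds if $e\ge e_0$ for some $e_0>0$. Assumption 1 does not imply it.

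## 4 Learning Problem

### 4.1 The De-biased Moment as a Signed Measure

Let $Q(\cdot\mid z,x)$ be the law of $(D,Y)$ given $(Z,X)$. Stage 1 supplies a bounded function $\hat\alpha$ and a sub-probability kernel $\hat Q$, for instance by the automatic method of [9] and a conditional distribution learner. They are trained on a separate sample, and we condition on them throughout. Put

$$
\hat\gamma_g(z,x)=\int\left(d-\tfrac12\right)g(t(d,y,x))\,d\hat Q(d,y\mid z,x),
$$

$$
\psi_i(g)=\hat\gamma_g(1,X_i)-\hat\gamma_g(0,X_i)+\hat\alpha(Z_i,X_i)\left\{\left(D_i-\tfrac12\right)g(T_i)-\hat\gamma_g(Z_i,X_i)\right\}.
$$

This is the doubly robust moment of [23]. As a function of $g$, it is a random signed measure on $\mathcal T$.

**Assumption 2** (Nuisances). There are $B\ge1$ and $\beta\ge0$ such that, for all $g$,

$$
\mathbb E\,\psi_1(g)^2\le B\,P_T(g^2),\qquad|\mathbb E\,\psi_1(g)-\nu(g)|\le\beta\,P_T(g^2)^{1/2}.
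$$

To interpret $\beta$, let $s(z,x)$ be the $\chi^2$-type error of $\hat Q$. It is the smallest number such that, for all bounded $\varphi$,

$$
\left|\int\varphi\,d(\hat Q-Q)(\cdot\mid z,x)\right|\le s(z,x)\,\mathbb E[\varphi(D,Y)^2\mid X=x]^{1/2}.
$$

**Proposition 1** (Product rate). Under Assumption 1, if $|\hat\alpha|\le\bar a$ and $s\le\bar s$, then Assumption 2 holds with $B$ depending only on $(\bar a,\bar s,\zeta)$ and

$$
\beta=\tfrac12\|(\hat\alpha-\alpha_0)s\|_2\le\tfrac12\|\hat\alpha-\alpha_0\|_4\,\|s\|_4 .
$$

If the instrument is randomized by design, we may take $\hat\alpha=\alpha_0$ and $\hat Q=0$, so that $\beta=0$.

### 4.2 The Effective Number of Compliers

Our benchmark is an oracle that receives i.i.d. draws from $R$. For $0<c\le1/\omega$, let $\mathbb E_c$ denote expectation when the number of draws is Binomial$(n,c\omega)$.

**Definition 2.** The effective number of compliers is $M$ in (1), where the infimum is over measurable $S$ with $P_T(S)>0$.

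Dropping the first term of (1), or taking $S=\mathcal T$, gives

$$
\omega\sqrt{n_\beta}\le M\le\omega^2n_\beta+\omega\sqrt{n_\beta}. \tag{2}
$$

The whole range occurs.

- Under complier overlap, $M\ge\omega e_0n_\beta$. If $e_0\asymp\omega$, this is the usual measure of instrument strength, $\omega^2n_\beta$.
- If $e=0$ on a set of probability $p_0>0$, then $M\le\omega\sqrt{n_\beta/p_0}$.
- If $\mathbb P(e(T)\le u)\asymp u^a$ as $u\to0$, then $M\asymp n_\beta^{(1+a)/(2+a)}$. Indeed, a set of probability $p$ has $\mathbb E[\kappa\mid T\in S]\gtrsim p^{1/a}$, and the sets $\{e\le u\}$ attain this order.

## 5 Algorithm

An oracle estimator is a bounded measurable function $A$ of a finite list of records, with values in a separable Hilbert space. Add a symbol $\varnothing$ to $\mathcal T$, and let $A(t_1,\dots,t_n)$ denote $A$ applied to the entries other than $\varnothing$.

**Algorithm 1** ($\kappa$-weighted estimator). Given $A$ and $c>0$:

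1. Form the signed measures $\mu_i=c\,\psi_i+\{1-c\,\psi_i(1)\}\delta_\varnothing$, each of total mass one.
2. Return $K_cA=\int A\;d(\mu_1\times\dots\times\mu_n)$.

With $\hat\alpha=\alpha_0$ and $\hat Q=0$, this is

$$
K_cA=\sum_{I\subseteq\{1,\dots,n\}}A\big((T_i)_{i\in I}\big)\prod_{i\in I}c\kappa_i\prod_{i\notin I}(1-c\kappa_i). \tag{3}
$$

Formally, we keep observation $i$ with probability $c\kappa_i$ and average the result, although some of these probabilities are negative. For $A=(nc)^{-1}\sum_jg(t_j)$, Algorithm 1 returns the DML estimator $n^{-1}\sum_i\psi_i(g)$.

The absolute values of the coefficients in (3) can have an exponentially large sum, so one might expect an exponentially large variance. Section 6 shows that this does not happen for suitable $c$.

Call a loss *Hilbertian* if $\ell(\theta,\theta')=\|\Phi(\theta)-\Phi(\theta')\|^2$ for some map $\Phi$ into a separable Hilbert space. Squared $L_2$, squared Hellinger, $L_1$, total variation, and Hamming losses are examples. If $\ell$ is Hilbertian, so is $1-\exp(-\ell/r)$ for every $r>0$ [22].

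**Algorithm 2** (Hilbertian loss). Given an estimator $A$ that uses $m\ge1$ records, $c>0$, and a tolerance $r>0$:

1. Extend $A$ to all lists by using the first $m$ records, or a default value if there are fewer.
2. Choose $\Psi$ with $\|\Psi(\theta)-\Psi(\theta')\|^2=1-\exp\{-\ell(\theta,\theta')/r\}$.
3. Return any $\hat\theta$ with $\|\Psi(\hat\theta)-K_c(\Psi\circ A)\|<1/3$, or a default value if there is none.

**Algorithm 3** (Automatic tuning). Given estimators $A_m$ and accuracies $\delta_m>0$ for the powers of two $m\le n$:

1. Let $\hat\omega$ be the average of $\psi_i(1)$ on half of the sample. Return a default value if $\hat\omega\le0$.
2. From the other half form $J=\lceil16\log\log n\rceil$ folds of size $n'=\lfloor n/(2J)\rfloor$.
3. For each $m$, run Algorithm 2 on every fold with $c=1000m/(n'\hat\omega)$ and $r=500\delta_m$. Let $\Theta_m$ be the set of values whose loss from more than half of the $J$ outputs is below $500\delta_m$.
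4. Return a point of the last nonempty set in the sequence $\Theta_1,\ \Theta_1\cap\Theta_2,\ \Theta_1\cap\Theta_2\cap\Theta_4,\dots$, or a default value if $\Theta_1$ is empty.

Points are chosen from a fixed countable dense set, which makes the outputs measurable.

If $A$ reads its records once and has $G$ memory states, then (3) can be computed with $O(nG)$ state updates by propagating a signed distribution over states. This covers functions of a bounded number of cell counts and, by linearity, sums of such functions. A polynomial-time method for every $A$ is unlikely. Suppose treated compliers have an outcome equal to an unknown parity of $X$, while always-takers have a random outcome. The oracle can use Gaussian elimination, but the analyst faces parity learning with noise [7].

## 6 Transfer and Optimality

Assumption 1 holds throughout this section. The estimator $A$ is arbitrary, and $\theta$ is any fixed element of its Hilbert space.

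### 6.1 Exact Transfer

Let $c^*=\inf_g\nu(g^2)/\mathbb E\,\psi_1(g)^2$, over $g$ with a nonzero denominator.

**Theorem 1** (Exact transfer).

1. If $\hat\alpha=\alpha_0$ or $\hat Q=Q$, and $c\le c^*$, then $\mathbb E\,K_cA=\mathbb E_cA$, and the following holds with $\Lambda=1$:
$$
\mathbb E\|K_cA-\theta\|^2\le\Lambda\,\mathbb E_c\|A-\theta\|^2. \tag{4}
$$
2. Under Assumption 2 and complier overlap, $c^*\ge e_0/B$. If $\varepsilon\in(0,1)$, $c\le(1-\varepsilon)c^*$, and $c\omega<1$, then (4) holds with
$$
\Lambda=\exp\left\{\frac{nc\beta^2}{\varepsilon e_0(1-c\omega)}\right\}.
$$
3. If both nuisances are correct and $c^*<c\le1/\omega$, then for some $g$ the oracle has an unbiased estimator of $\nu(g)$ whose variance is below the nonparametric efficiency bound for $n$ observations of $W$.

Part 1 is double robustness for every estimator. By part 2, for fixed $e_0$, $\varepsilon$, and $c\omega$, the product condition $\beta=o(n^{-1/2})$ makes stage 1 error negligible for all estimators at once. Part 3 shows that the exchange rate $c^*$ is sharp.

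For a fair-coin instrument with $\hat\alpha=\alpha_0$ and $\hat Q=0$, we have $\kappa=\pm1$, and $c^*$ is the essential infimum of $e$. The data are then at least as good as a trial on Binomial$(n,e_0\omega)$ compliers.

Inequality (4) also transfers inference. Given an oracle confidence set $\mathcal C$, report $\{\theta':K_c1\{\theta'\in\mathcal C\}>1/2\}$. By Markov's inequality, the probability of excluding any given value, and the probability of including it, are each at most $4\Lambda$ times the oracle's. Higher moments transfer as well.

**Corollary 1** (All moments). Suppose (4) holds for every $A$ and $\theta$. For each real-valued $A$, there is one estimator $\hat\theta$, computed from $K_c$ and $A$, such that for all real $\theta$ and $p\ge1$,

$$
\mathbb E|\hat\theta-\theta|^p\le32\Lambda\cdot12^p\;\mathbb E_c|A-\theta|^p.
$$

Applied coordinatewise, this transfers every $L_p$ risk. Taking $p=\max(1,\log d)$, it transfers the $L_p(\mathbb P)$ norm of the maximal error over $d$ grid points, with a constant free of $d$.

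### 6.2 Transfer at Every Law

Without complier overlap, $c^*$ can be zero. Our main result removes that condition.

**Theorem 2** (Transfer at the effective sample size). Suppose Assumption 2 holds, $\varepsilon\in(0,1]$, and the oracle's expected sample size satisfies $nc\omega\le\varepsilon M/(20B)$. If $\|A-\theta\|\le\Delta$, then

$$
\mathbb E\|K_cA-\theta\|^2\le\exp(\varepsilon)\left\{\mathbb E_c\|A-\theta\|^2+\varepsilon\Delta^2\right\}. \tag{5}
$$

The term $\varepsilon\Delta^2$ does not limit rates of convergence, because Algorithm 2 truncates the loss at the desired accuracy.

**Corollary 2** (Any parameter). Suppose Assumption 2 holds and $\ell$ is Hilbertian. Suppose $A$, applied to $m$ draws from $R$, satisfies $\mathbb P\{\ell(A,\theta(R))>\delta\}\le p$. If $\varepsilon\le1/2$ and $m/\varepsilon\le nc\omega\le\varepsilon M/(20B)$, then Algorithm 2 with $r=\delta/\varepsilon$ satisfies

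$$
\mathbb P\{\ell(\hat\theta,\theta(R))\ge\delta/\varepsilon\}\le15(p+6\varepsilon).
$$

By (2), $n_\beta$ of order $m^2/\omega^2$ always suffices. For this worst-case guarantee, the usual product of $L_2$ errors can replace Assumption 2.

**Proposition 2** ($L_2$ product rate). Suppose $|\hat\alpha|\le\bar a$ and $\varepsilon\in(0,1]$. Let $v(z,x)$ be the total variation norm of $(\hat Q-Q)(\cdot\mid z,x)$, and let $\beta_1=\|\hat\alpha-\alpha_0\|_2\|v\|_2$. Then (5) holds whenever

$$
nc\le\frac{\varepsilon\min(\sqrt n,\,1/\beta_1)}{20(1+\bar a)}.
$$

### 6.3 Optimality

The next result shows that every ingredient of (1) is necessary, even for estimating a single probability.

**Theorem 3** (Optimality at each law). Let $P$ be a law under which $T$ has no atoms, and under which always-takers and never-takers each have probability at least $\zeta$ given $X$. Append to $X$ an independent uniform covariate that the record ignores. Let $(\hat\alpha,\hat Q)$ be the true nuisances of $P$.

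For each $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,\zeta)$ with the following property. For all $n\ge1$ and $\beta\in[0,1]$, there are a set $S$, a number $\Delta>0$, and a finite family $\mathcal P'$ of laws such that:

1. Each law in $\mathcal P'$ satisfies Assumption 1 with $\zeta/2$, and Assumption 2 with $\beta$ and $B=B(\zeta)$. Its effective number is at least $M$, and its complier law gives $S$ probability $R(S)+\Delta$.
2. Under $P$ and each law in $\mathcal P'$, the frequency of $S$ among $m\ge C(1+M)$ compliers has mean square error at most $\varepsilon\Delta^2$.
3. Every estimator of this probability from $n$ observations errs by at least $\Delta/2$ with probability at least $(1-\varepsilon)/2$, under $P$ or under some law in $\mathcal P'$.

Thus the data match a trial on a small multiple of $M$ compliers for every parameter, and fail to match a trial on a large multiple for some parameter. In particular, the square in $m^2/\omega^2$ is necessary. A specific parameter, such as LATE, may be easier than this worst case.

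### 6.4 Adaptation

**Theorem 4** (Automatic tuning). There is a universal constant $C$ with the following property. Suppose Assumption 2 holds, $n\ge C$, $\ell$ is Hilbertian, and $\mathbb P\{\ell(A_m,\theta(R))>\delta_m\}\le1/500$ for each $m$. For any power of two $m\le M/(CB\log\log n)$, Algorithm 3 satisfies

$$
\mathbb P\{\ell(\hat\theta,\theta(R))>2000\,\delta_m\}\le\frac{C}{\log n}+\frac{CB}{M}.
$$

## 7 Examples

Theorem 1 reduces minimax theory for compliers to minimax theory for i.i.d. data. Let $\mathcal R$ be any set of complier laws, and let $\theta$ map it into a bounded subset of a separable Hilbert space. Let $\rho(m)$ be the minimax mean square error from $m$ compliers. Let $\rho_{\rm IV}(n)$ be the minimax mean square error from $n$ observations, over all laws with $\pi\equiv1/2$, $R\in\mathcal R$, and $e\ge e_0$, where $e_0\in(0,1]$.

**Corollary 3** (Minimax risks). $\rho(n)\le\rho_{\rm IV}(n)\le\mathbb E\,\rho\big(\text{Binomial}(n,e_0^2)\big)$.

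Two classical problems illustrate the result for fixed $e_0$.

- The entropy of a complier characteristic with $L$ categories can be estimated consistently exactly when $n\gg L/\log L$, by [27]. Most categories may never appear in the data.
- The integrated squared density of a complier characteristic on $[0,1]$ with Hölder smoothness $a<1/4$ has minimax root mean square error of order $n^{-4a/(4a+1)}$, by [5, 6]. The densities of the noncompliers need no smoothness.

By part 2 of Theorem 1, the same rates are attained with a learned propensity whenever $\beta=O(n^{-1/2})$ and $B$ is bounded.

## 8 Conclusion

Kappa weighting applies to whole estimators, and it remains doubly robust when it does. The effective number (1) measures the strength of an instrument for all complier parameters at once. It agrees with the usual measure when compliers resemble the population, and it falls to the square root of that measure when they are absent from a fixed part of it. A remaining problem is to identify which estimators can be converted in polynomial time.

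## A Appendix

### A.1 Identification

We recall the calculation behind [1, 23]. Let $\gamma_g(Z,X)=\mathbb E[(D-\frac12)g(T)\mid Z,X]$. Changing $Z$ from 0 to 1 leaves $(D-\frac12)g(T)$ unchanged for a noncomplier. For a complier, it adds $\frac12\sum_dg(t(d,Y^{(d)},X))$. Therefore

$$
\nu(g)=\mathbb E[\gamma_g(1,X)-\gamma_g(0,X)]=\mathbb E[\alpha_0\gamma_g]=\mathbb E[\kappa\,g(T)].
$$

Since $\mathbb E\,\psi_1(g)=\mathbb E[\alpha_0\hat\gamma_g]+\mathbb E[\hat\alpha(\gamma_g-\hat\gamma_g)]$, the bias is

$$
b(g):=\mathbb E\,\psi_1(g)-\nu(g)=-\mathbb E[(\hat\alpha-\alpha_0)(\hat\gamma_g-\gamma_g)]. \tag{6}
$$

**Proof of Proposition 1.** Put $h(x)^2=\mathbb E[g(T)^2\mid X=x]$, so that $\|h\|_2^2=P_T(g^2)$. We have $|\hat\gamma_g-\gamma_g|\le sh/2$, and overlap gives $|\gamma_g|\le h/(2\sqrt\zeta)$. The triangle inequality yields

$$
\|\psi_1(g)\|_2\le\tfrac12\left\{(2+\bar a)(\bar s+\zeta^{-1/2})+\bar a\right\}\|h\|_2 .
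$$

Cauchy–Schwarz in (6) gives the stated $\beta$. ∎

### A.2 A Contraction Lemma

We compare $K_c$ with an oracle that samples from a reference measure $\lambda$. The algorithm does not use $\lambda$, so we may choose it knowing the true law. For a positive measure $\lambda$ with $c\lambda(1)\le1$, let

$$
G_\lambda=c\lambda+\{1-c\lambda(1)\}\delta_\varnothing .
$$

Then $\mathbb E_c$ is integration against $G_\nu^n$.

**Lemma 1.** Suppose $c\lambda(1)<1$, $\varepsilon\in(0,1)$, and for all $g$,

$$
c\,\mathbb E\,\psi_1(g)^2\le(1-\varepsilon)\lambda(g^2),\qquad|\mathbb E\,\psi_1(g)-\lambda(g)|\le\chi\,\lambda(g^2)^{1/2}.
$$

Then

$$
\mathbb E\|K_cA-\theta\|^2\le\exp\left\{\frac{nc\chi^2}{\varepsilon(1-c\lambda(1))}\right\}\int\|A-\theta\|^2\,dG_\lambda^n .
$$

If $\chi=0$, the inequality holds with factor one, even when $\varepsilon=0$ or $c\lambda(1)=1$.

*Proof.* Let $f$ be a bounded real function on $\mathcal T\cup\{\varnothing\}$. Put $a=f(\varnothing)$, $g=f-a$ on $\mathcal T$, and $x=\lambda(g^2)^{1/2}$. Then

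$$
\mu_1(f)=a+c\,\psi_1(g),\qquad G_\lambda(f^2)=a^2+2ac\lambda(g)+cx^2 .
$$

Expanding the square and using both hypotheses,

$$
\mathbb E\,\mu_1(f)^2\le G_\lambda(f^2)+2|a|c\chi x-c\varepsilon x^2 .
$$

If $\chi=0$, the right side is at most $G_\lambda(f^2)$, and we set $L=1$. Otherwise, the last two terms sum to at most $a^2c\chi^2/\varepsilon$, and $a^2\le G_\lambda(f^2)/(1-c\lambda(1))$. We then set $L=1+c\chi^2/\{\varepsilon(1-c\lambda(1))\}$. In both cases,

$$
\mathbb E\,\mu_1(f)^2\le L\,G_\lambda(f^2). \tag{7}
$$

Now let $F$ be a bounded real function of $n$ arguments, and put $f(t)=\int F(t,\cdot)\,d(\mu_2\times\dots\times\mu_n)$. This random function is bounded and independent of $\mu_1$. By (7), Fubini's theorem, and induction on $n$,

$$
\mathbb E(K_cF)^2\le L\int\mathbb E\,f(t)^2\,dG_\lambda(t)\le L^n\int F^2\,dG_\lambda^n .
$$

Each $\mu_i$ has mass one, so $K_c(A-\theta)=K_cA-\theta$. Apply the last display to each coordinate of $A-\theta$ in an orthonormal basis, and sum. ∎

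### A.3 Exact Transfer

**Proof of Theorem 1.**

1. By (6), $\mathbb E\,\psi_1=\nu$. Taking $g=1$ shows that $c^*\le1/\omega$. The $\mu_i$ are independent with mean $G_\nu$, so $\mathbb E\,K_cA=\mathbb E_cA$. Apply Lemma 1 with $\lambda=\nu$ and $\chi=\varepsilon=0$.

2. Since $P_T(g^2)\le\nu(g^2)/e_0$, we have $c^*\ge e_0/B$. Lemma 1 applies with $\lambda=\nu$ and $\chi=\beta/\sqrt{e_0}$.

3. Choose $g$ with $\nu(g^2)/c<\mathbb E\,\psi_1(g)^2$. The oracle estimator $(nc)^{-1}\sum_jg(t_j)$ has mean $\nu(g)$ and variance $\{\nu(g^2)/c-\nu(g)^2\}/n$. Now $\nu(g)$ is the average effect of $Z$ on $(D-\frac12)g(T)$. By [11], its efficiency bound is $\{\mathbb E\,\psi_1(g)^2-\nu(g)^2\}/n$, which is larger. ∎

**Proof of Corollary 1.** For each integer $j$, put $h=2^j$. Say that $z\in h\mathbb Z$ qualifies if $K_c1\{|A-z|\le h\}>1/2$. Let $I_j$ be the closed interval of radius $3h/2$ around a qualifying point nearest zero, and let $I_j$ be empty if no point qualifies. Since $A$ is bounded, $0\in I_j$ for all large $j$. Let $\hat\theta$ be the midpoint of $\bigcap_{i\ge j}I_i$ for the smallest $j$, possibly $-\infty$, for which this intersection is nonempty.

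Let $p_j$ be the oracle probability that $|A-\theta|>h/2$. By (4) and Markov's inequality, the grid point nearest $\theta$ fails to qualify with probability at most $4\Lambda p_j$.

The windows $[z-h,z+h]$ with $|z-\theta|>3h/2$ avoid $[\theta-h/2,\theta+h/2]$, and they cover each point at most three times. So the probability that any such $z$ qualifies is at most $12\Lambda p_j$. Hence $\mathbb P(\theta\notin I_j)\le16\Lambda p_j$.

If $\theta\in I_i$ for all $i\ge j$, then $|\hat\theta-\theta|\le3\cdot2^j$. For $x>0$, choose $j$ with $3\cdot2^j\le x<6\cdot2^j$. Then

$$
\mathbb P(|\hat\theta-\theta|>x)\le16\Lambda\sum_{i\ge0}\mathbb E_c1\{|A-\theta|>2^ix/12\}.
$$

Integrate against $px^{p-1}dx$ and use $\sum_{i\ge0}2^{-ip}\le2$. ∎

**Proof of Corollary 3.** Under perfect compliance, the data are themselves a trial on $n$ compliers. Choosing the trial's full data to be a fixed randomized function of the record is not always possible, so here $\rho(m)$ is understood as the minimax risk given the trial's full data $(D,Y,X)$, and $T=(D,Y,X)$. The lower bound follows. The same argument applies when $T=X$, as in the two examples, by taking $Y$ constant.

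For the upper bound, let $A$ use a nearly minimax estimator for its realized sample size, projected onto the closed convex hull of $\theta(\mathcal R)$. Apply Theorem 1 with $\hat\alpha=\alpha_0$, $\hat Q=0$, and $c=e_0$. The claim follows because $\omega=\mathbb E\,e(T)\ge e_0$ and $\rho$ is nonincreasing. This half holds for every choice of record. ∎

### A.4 Transfer at Every Law

The idea is to add fictitious compliers to the reference measure wherever real ones are scarce. The definition of $M$ ensures that the oracle rarely draws one.

**Proof of Theorem 2.** Write $k=n_\beta$, $N=M/\omega$, and $u=N/(2k)$. By (1), every set $S$ satisfies

$$
\nu(S)\ge2uP_T(S)-\sqrt{P_T(S)/k}.
$$

Let $d\eta=(u-e)_+\,dP_T$ and $\lambda=\nu+\eta$, so that $\lambda\ge uP_T$. With $S=\{e<u\}$,

$$
\eta(1)=uP_T(S)-\nu(S)\le\sqrt{P_T(S)/k}-uP_T(S)\le\frac1{4ku}=\frac1{2N}.
$$

We now check Lemma 1 with $1/2$ in place of its $\varepsilon$. Since $nc\le N/(20B)$ and $k\le n$, we have $cB\le u/2$. Thus $c\,\mathbb E\,\psi_1(g)^2\le\lambda(g^2)/2$. Also

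$$
|\mathbb E\,\psi_1(g)-\lambda(g)|\le|b(g)|+|\eta(g)|\le\left\{\beta/\sqrt u+\sqrt{\eta(1)}\right\}\lambda(g^2)^{1/2}.
$$

As $\beta^2\le1/k$, we may take $\chi^2=5/N$. Finally, (2) gives $N\le2n$. Hence $c\le1/10$, and $c\lambda(1)\le1/10+1/40<1/2$.

The factor in Lemma 1 is therefore at most $\exp(20nc/N)\le\exp(\varepsilon)$. The total variation distance between $G_\lambda^n$ and $G_\nu^n$ is at most $nc\,\eta(1)\le\varepsilon$. This proves (5). ∎

**Proof of Proposition 2.** The variation measure $|\psi_1|$ has mass at most $1+\bar a$. By Cauchy–Schwarz, $\mathbb E\,\psi_1(g)^2\le\xi(g^2)$ for the measure $\xi=(1+\bar a)\mathbb E|\psi_1|$. By (6), the variation measure $|b|$ has mass at most $\beta_1/2$.

Take $\eta=2c\xi+|b|$ and $\lambda=\nu+\eta$. Then

$$
nc\,\eta(1)\le2(1+\bar a)^2nc^2+nc\beta_1/2\le\varepsilon/30,
$$

and $c\lambda(1)<1/2$. Moreover, $c\,\mathbb E\,\psi_1(g)^2\le\lambda(g^2)/2$ and $|b(g)-\eta(g)|\le2\eta(|g|)$. So Lemma 1 applies with $\chi^2=4\eta(1)$, and its factor is at most $\exp(16\varepsilon/30)$. Conclude as in the proof of Theorem 2. ∎

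**Proof of Corollary 2.** Write $\theta=\theta(R)$. The oracle's sample size has mean $nc\omega\ge m/\varepsilon\ge2m$. By Chebyshev's inequality, it falls below $m$ with probability at most $4\varepsilon$. When $\ell(A,\theta)\le\delta$, we have $\|\Psi(A)-\Psi(\theta)\|^2\le\varepsilon$. Hence

$$
\mathbb E_c\|\Psi(A)-\Psi(\theta)\|^2\le p+5\varepsilon .
$$

Apply Theorem 2 with $\Delta=1$, followed by Markov's inequality. Except with probability $9\exp(1/2)(p+6\varepsilon)\le15(p+6\varepsilon)$, we have $\|K_c(\Psi\circ A)-\Psi(\theta)\|<1/3$. On this event, $\|\Psi(\hat\theta)-\Psi(\theta)\|^2<4/9<1-\exp(-1)$. Therefore $\ell(\hat\theta,\theta)<r$. ∎

### A.5 Optimality

**Proof of Theorem 3.** Write $k=n_\beta\ge1$ and $N=M/\omega$. Let $V(S)$ be the expression in braces in (1). Let $H$ be the sub-probability law of $(D,Y,X)$ on noncompliers, and abbreviate $H\{t\in S\}$ to $H(S)$. By Definition 1, $P_T(S)-H(S)\le2\nu(S)$.

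*Step 1: the set.* Choose $S_0$ with $V(S_0)\le2N$. If $H(S_0)<\zeta P_T(S_0)$, then $\nu(S_0)\ge P_T(S_0)/4$, so $V(S_0)\ge k/4$. If $kP_T(S_0)<1$, then $V(S_0)\ge k$. In either case, replace $S_0$ by $\mathcal T$, for which neither inequality holds and $V(\mathcal T)\le2k\le16N$.

Lyapunov's theorem states that an atomless finite-dimensional vector measure has convex range [12]. It gives $S\subset S_0$ carrying one quarter of each of $P_T(S_0)$, $\nu(S_0)$, and $H(S_0)$. With $q=P_T(S)$,

$$
V(S)\le32N,\qquad R(S)\le\tfrac14,\qquad H(S)\ge\zeta q,\qquad kq\ge\tfrac14. \tag{8}
$$

*Step 2: turning noncompliers into compliers.* Define

$$
f(d,y,x)=1\{t(d,y,x)\in S\}+\frac{\mathbb P(\text{noncomplier},\,D=1-d,\,T\in S\mid X=x)}{\mathbb P(\text{noncomplier},\,D=d\mid X=x)} .
$$

Let $F_d$ be the measure $f\,dH$ restricted to $\{D=d\}$. The measures $F_0$ and $F_1$ have the same $X$-marginal, and each has mass $H(S)$. Also $0\le f\le2/\zeta$, so $\int f^2dH\le4q/\zeta$.

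Let $\tau=a/\sqrt{kq}$, where $a\le\zeta/16$ will be chosen small depending only on $(\varepsilon,\zeta)$. By (8), $\tau f\le1/4$. For $\sigma\in\{-1,0,1\}$, define a law $P_\sigma$ as follows.

- The instrument is independent of the potential variables given $X$, with propensity $\pi_\sigma=\pi+\sigma\pi(1-\pi)/2$.
- The noncompliers have measure $H_\sigma=H-\tau\pi F_1-\tau(1-\pi)F_0-2\sigma\tau(F_1-F_0)$.
- The original compliers are kept. New compliers are added, for whom $(d,Y^{(d)},X)$ has measure $\tau F_d$, with the two outcomes independent given $X$.

We have $H_\sigma\ge H/4$, and the law of $X$ is unchanged. So $P_\sigma$ is a probability law, and it satisfies Assumption 1 with $\zeta/2$. Its observed conditional law satisfies

$$
(Q_\sigma-Q)(\cdot\mid z,x)=\tau\{z-\pi(x)-2\sigma\}\,(F_1-F_0)(\cdot\mid x), \tag{9}
$$

where measures are disintegrated with respect to the law of $X$.

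*Step 3: the case $k=n$.* Take $\mathcal P'=\{P_0\}$. Since $Q(\cdot\mid z,x)\ge H(\cdot\mid x)$, equation (9) bounds the $\chi^2$ divergence between the observed laws by

$$
\tau^2\int f^2dH\le\frac{4a^2}{\zeta n}.
$$

By Pinsker's inequality, the laws of $n$ observations are within $a\sqrt{2/\zeta}\le\varepsilon$ in total variation. Averaging (9) over $z$ shows that $P_T$ is unchanged.

*Step 4: the case $k=\beta^{-2}<n$.* We hide $\sigma$ in the appended covariate using random signs, as in [21]. For a uniform sign $\sigma$,

$$
\mathbb E_\sigma[\pi_\sigma(1-\pi-2\sigma)]=0,\qquad\mathbb E_\sigma[(1-\pi_\sigma)(-\pi-2\sigma)]=0 .
$$

By (9), the observed laws under $P_1$ and $P_{-1}$ therefore average exactly to that under $P$.

Divide the range of the appended covariate into at least $n^2/\varepsilon$ equal cells. Given signs $(\sigma_j)$, use $P_{\sigma_j}$ on the first half of cell $j$ and $P_{-\sigma_j}$ on the second half. These laws form $\mathcal P'$, and each leaves $P_T$ unchanged.

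Draw the signs independently. Given that no two observations share a cell, the data have the same law as under $P$. Thus the mixture is within $\varepsilon$ of $P^n$ in total variation.

*Step 5: the nuisances.* Under $P_\sigma$, equation (9) and $H_\sigma\ge H/4$ give

$$
s(z,x)^2\le36\tau^2\int f^2\,dH(\cdot\mid x).
$$

Hence $s\le3/2$ and $\|s\|_2\le12a/\sqrt{\zeta k}$. In Step 3, $\hat\alpha$ is correct, so the bias is zero. In Step 4, the error of $\hat\alpha$ is at most $2/\zeta$, so Proposition 1 gives a bias constant at most $k^{-1/2}=\beta$ for small $a$. In both cases, $B$ depends only on $\zeta$.

Each alternative keeps $P_T$ and increases $\nu$. Its effective number is therefore at least $M$.

*Step 6: the oracle.* The new compliers have mass $h=\tau H(S)\ge a\zeta\sqrt{q/k}$. They make up a fraction $w=h/(\omega+h)$ of all compliers. Their complier law gives $S$ probability at least $1/2$, because $f\ge1$ on $\{t\in S\}$. All alternatives therefore raise $R(S)$ by the same amount $\Delta\ge w/4$. This completes part 1.

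The sample frequency has mean square error at most $(R(S)+\Delta)/m$. Using $1/w=1+\omega/h$ and $\omega R(S)=\nu(S)$,

$$
\frac{R(S)+\Delta}{\Delta^2}\le\frac{16R(S)}{w^2}+\frac4w\le12+\frac{32\,\omega V(S)}{a^2\zeta^2}.
$$

By (8), the right side is at most a constant times $1+M$. This proves part 2.

An estimator with error below $\Delta/2$ distinguishes $P$ from $\mathcal P'$. By Steps 3 and 4, every test between $P^n$ and the uniform mixture over $\mathcal P'$ has error probabilities summing to at least $1-\varepsilon$. This proves part 3. ∎

### A.6 Adaptation

**Proof of Theorem 4.** The selection rule is a version of Lepski's method [15]. We may assume $M\ge2$. Then (2) gives $\omega^2n_\beta\ge M/2$. By Assumption 2,

$$
\mathbb E(\hat\omega-\omega)^2\le3B/n+\beta^2\le4B/n_\beta .
$$

So $\hat\omega/\omega\in[1/2,2]$, except with probability $32B/M$. Condition on such a value of $\hat\omega$.

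For each power of two $m'\le m$, the chosen $c$ satisfies $500m'\le n'c\omega\le2000m'$. Since $n'\ge n/(4J)$, formula (1) shows that a fold has effective number at least $M/(4J)$. For large $C$, Corollary 2 therefore applies with $p=\varepsilon=1/500$. Each fold has loss below $500\delta_{m'}$ with probability at least $3/4$.

The folds are independent. By Hoeffding's inequality,

$$
\mathbb P\{\theta(R)\notin\Theta_{m'}\}\le\exp(-J/8)\le(\log n)^{-2}.
$$

A union bound places $\theta(R)$ in $\Theta_1\cap\dots\cap\Theta_m$, except with probability $C/\log n$. On this event, $\hat\theta\in\Theta_m$ as well. Two majorities share a fold, and $\sqrt\ell$ satisfies the triangle inequality. Hence $\ell(\hat\theta,\theta(R))\le4\cdot500\,\delta_m$. ∎
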